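# Self-Consistent Discounts for the Online Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the greedy method for the online assignment problem is discounted by the resource gradients of the unique optimal solution, it returns that solution. We ask what happens when a fixed problem with $n$ tasks is solved repeatedly, with the gradients taken from the method's previous solution and multiplied by $\lambda\in(0,1]$. If ties favor the previous choice, then $2n$ passes suffice to reach a solution that reproduces itself. The worst-case ratio of the optimum to the value of such a solution has a phase transition at $\lambda=1/2$. It is exactly $n$ for $\lambda=1$, of order $n^{\log_2(2\lambda)}$ for $1/2<\lambda<1$, and $\log_2n+O(1)$ for $\lambda=1/2$. For $\lambda<1/2$ its supremum over $n$ is $1/\lambda+1/(1-2\lambda)$. The best constant is $3+2\sqrt2$, and no nondecreasing function of the gradient that vanishes at zero does better.

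*Keywords:* Assignment problem, Online assignment problem, Approximate dynamic programming, Fixed point

## 1. Introduction

Consider a dispatcher who starts the day with a set of resources and receives tasks one at a time. Each task must be given an unused resource immediately or be lost, and the dispatcher wants the total contribution of the assignments to be large. To protect resources that will be needed later, Spivey and Powell [1] proposed subtracting from each contribution the *resource gradient*, which is the marginal value of the resource to the tasks still to come.

A marginal value depends on which other resources remain, so gradients must be computed along some reference solution. Spivey and Powell [2] proved that if the reference is the unique offline optimum, then the discounted greedy method reproduces it. Spivey [3] simplified the proof and extended it to discounts that include a task gradient. He also reported that solving one problem repeatedly had produced the optimum in every experiment.

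A dispatcher who learns from experience, though, computes gradients along yesterday's decisions, which need not be optimal. Does such learning settle down? If it does, it ends at a solution that is justified by its own gradients. We call such a solution *self-consistent*. How good must a self-consistent solution be, and how heavily should the gradients be weighted to make it good?

A small example shows that there is something to lose. Task 1 has contribution $\varepsilon$ with resource $a$ and $1-\varepsilon$ with resource $b$. Task 2 has contribution $1$ with either. Suppose task 1 receives $a$. Then $b$ is the only resource left and has gradient $1$, while $a$ looks redundant and has gradient $0$. Task 1 therefore chooses $a$ again, and the method stays at $1+\varepsilon$ instead of $2-\varepsilon$.

We answer these questions for one problem solved repeatedly, with discount $\lambda$ times the latest gradient and $0<\lambda\le1$. There are three main contributions.

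1. If ties favor the previous choice, the method settles within $2n$ passes from any start, where $n$ is the number of tasks (Theorem 2).
2. We determine the worst-case quality of self-consistent solutions (Theorem 3). Full gradients can lose a factor of $n$. The factor is bounded independently of $n$ precisely when $\lambda<1/2$, and we find the exact constant. Losses of the same order occur when the method starts from the ordinary greedy solution and the optimum is unique (Theorem 4).
3. The weight $\lambda=1-1/\sqrt2$ gives the constant $3+2\sqrt2$, which is optimal among all nondecreasing functions of the gradient that vanish at zero (Corollary 1). The guarantee for $\lambda<1/2$ also holds for self-consistent solutions when tasks arrive in batches (Theorem 5).

The closest earlier results are those of [2, 3], which concern the optimal fixed point. We know of no earlier convergence theorem for this iteration or bound on its other fixed points. Van Roy [4] bounds the loss at fixed points of a different scheme, value iteration with state aggregation, in terms of an approximation error. Cohen-Addad et al. [5] obtain optimal assignments from prices that are recomputed for the resources actually remaining.

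Scaling down a marginal value is an established idea. Powell, Towns, and Marar [6] experiment with scaled dual variables in load matching, and Kleinberg and Weinberg [7] use halved expected marginal values to prove a prophet inequality. In our setting halving just fails to give a constant. The number $3+2\sqrt2$ also occurs in preemptive online matching [8, 9], and the recurrence argument in Corollary 1 resembles the one used there.

## 2. The discount functions

Let $R$ be a finite set of resources. Task $t\in\{1,\dots,n\}$ arrives at time $t$ and has real contribution $c_{rt}$ with resource $r$. We write $\circ$ for the option of making no assignment. It is always available, it has $c_{\circ t}=0$, and adding it to or removing it from a set of resources has no effect. We abbreviate $A\cup\{r\}$ and $A\setminus\{r\}$ to $A+r$ and $A-r$.

A solution is a sequence $\mathbf x=(a_1,\dots,a_n)$ of options in which no resource is repeated. Its value is $W=\sum_tc_{a_tt}$, and $R_t$ is the set of resources it has not used before time $t$. Let $C_t(A)$ be the maximum value of a matching between $A\subseteq R$ and tasks $t,\dots,n$. Thus $C_{n+1}=0$, and the offline optimum is $C^*=C_1(R)$. As in [3], the gradients of $\mathbf x$ are

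$$
v_{rt}=\begin{cases}C_t(R_t)-C_t(R_t-r)&\text{if }r\in R_t,\\ C_t(R_t+r)-C_t(R_t)&\text{otherwise.}\end{cases}
$$

They are nonnegative, and $v_{\circ t}=0$.

A *pass* with reference $\mathbf x$ builds a new solution. At each time $t$ it chooses, among the options still available in the new solution, one that maximizes the *net contribution* $c_{rt}-\lambda v_{r,t+1}$. It keeps $a_t$ if $a_t$ is one of the maximizers, and otherwise it breaks ties arbitrarily. The output of each pass is the reference for the next.

The solution $\mathbf x$ is *self-consistent* if a pass returns it unchanged, that is, if for all $t$

$$
c_{rt}-\lambda v_{r,t+1}\le u_t:=c_{a_tt}-\lambda v_{a_t,t+1}\qquad\text{for all }r\in R_t\cup\{\circ\}.\tag{1}
$$

In particular, $u_t\ge0$. Let $\rho_n(\lambda)$ be the least $\rho$ such that $C^*\le\rho W$ for every self-consistent solution of every problem with at most $n$ tasks.

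More generally, let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\phi(0)=0$. A solution is *$\phi$-self-consistent* if (1) holds with $\phi(v)$ in place of $\lambda v$.

In our examples the listed pairs are called *permitted*. All other pairs have contribution $-1$ and so are never chosen.

## 3. Proofs

We use two known properties of assignment values. The first is due to Shapley [10]. The second holds for all gross substitutes valuations [11], a class that contains $C_t$ [12].

**Theorem 1** ([10, 11, 12])**.** *Let $C=C_t$.*

*(a) If $A\subseteq B$ and $r\notin B$, then $C(A+r)-C(A)\ge C(B+r)-C(B)$.*

*(b) For distinct resources $a,b,e\notin B$,*
$$
C(B+a+b)+C(B+e)\le\max\{C(B+a+e)+C(B+b),\;C(B+b+e)+C(B+a)\}.
$$

We begin with convergence.

**Theorem 2.** *Let $0<\lambda\le1$. From any initial reference, and with the tie rule of Section 2, the solution obtained after $2n$ passes is self-consistent.*

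*Proof.* Suppose that the first $t-1$ choices have reached their final values. By induction on $t$, it suffices to show that choice $t$ reaches its final value within two more passes.

The set $A=R_t$ no longer changes. Write $C=C_{t+1}$, and for distinct $a,b\in A\cup\{\circ\}$ put

$$
\begin{aligned}
q_a&=c_{at}-\lambda\big(C(A)-C(A-a)\big),\\
\sigma(a,b)&=\lambda\big(C(A-a)+C(A-b)-C(A)-C(A-a-b)\big).
\end{aligned}
$$

If the reference chooses $a$, then the net contribution of $a$ is $q_a$ and that of $b$ is $q_b-\sigma(a,b)$. Hence a choice that survives one pass survives all later ones.

Theorem 1(a) gives $\sigma\ge0$. Theorem 1(b), with $B=A-a-b-e$, shows that the two smallest of $\sigma(a,b),\sigma(b,e),\sigma(a,e)$ are equal. This remains true when one of the three options is $\circ$, since $\sigma(\circ,\cdot)=0$.

Suppose three successive passes make the changes $a\to b\to e\to f$. Then $q_a<q_b<q_e<q_f$, so the four options are distinct. The first two changes give

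$$
\sigma(a,e)\ge\sigma(a,b)+q_e-q_b>\sigma(a,b)+\sigma(b,e).
$$

Thus $\sigma(a,b)=\sigma(b,e)<\sigma(a,e)$. The last two changes likewise give $\sigma(b,e)=\sigma(e,f)$. Since $\sigma(e,f)<\sigma(a,e)$, it follows that $\sigma(a,f)=\sigma(e,f)=\sigma(a,b)$. But then the first pass would have preferred $f$ to $b$, a contradiction. □

Linearly many passes can be necessary. Let task $i\le m$ have contribution $1$ with $s_i$ and $1+1/(2m)$ with $r_i$. For each $i=2,\dots,m$, append a task with contribution $1/\lambda$ with both $s_{i-1}$ and $r_i$. At time $i+1$ the gradient of $s_i$ is below $1/2$. That of $r_i$ is $1/\lambda$ if the reference gives $s_{i-1}$ to task $i-1$, and is zero otherwise. If each task $i\le m$ starts with $s_i$, then task $i$ switches to $r_i$ in pass $i$.

We now come to the main result.

**Theorem 3.** *The worst-case ratios of self-consistent solutions are as follows.*

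*(a) If $0<\lambda<1/2$, then $\displaystyle\sup_n\rho_n(\lambda)=\frac1\lambda+\frac1{1-2\lambda}$.*

*(b) $\lfloor\log_2n\rfloor\le\rho_n(1/2)\le\lceil\log_2n\rceil+3$.*

*(c) For fixed $1/2<\lambda<1$, $\rho_n(\lambda)=\Theta\big(n^{\log_2(2\lambda)}\big)$.*

*(d) $\rho_n(1)=n$.*

*Proof of the upper bounds.* Fix a self-consistent solution. For $\theta\ge0$, let $C_t^\theta$ and $v^\theta_{rt}$ denote the values and gradients, along this same solution, after $\theta$ is subtracted from the contribution of every resource–task pair. Put

$$
F(\theta)=C_1^\theta(R),\qquad V(\theta)=\sum_tv^\theta_{a_t,t+1},\qquad U=\sum_tu_t.
$$

Then $C^*=F(0)$ and $W=U+\lambda V(0)$. The bounds rest on three claims.

*Claim 1.* If $0\le\eta\le\theta$, then the gain $C_t^\eta(A+r)-C_t^\eta(A)$ exceeds the gain $C_t^\theta(A+r)-C_t^\theta(A)$ by an amount in $[0,\theta-\eta]$.

*Claim 2.* For every $\theta\ge0$, $\;F(\lambda\theta)\le2\lambda F(\theta)+U+V(\lambda\theta)-\lambda V(\theta)$.

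*Claim 3.* No contribution exceeds $W/\lambda$.

Suppose these hold. If $\lambda<1/2$, then Claim 2 at $\theta=0$ gives

$$
(1-2\lambda)C^*\le U+(1-\lambda)V(0)\le\frac{1-\lambda}{\lambda}W.\tag{2}
$$

This is the upper bound in (a), since $\frac{1-\lambda}{\lambda(1-2\lambda)}=\frac1\lambda+\frac1{1-2\lambda}$.

If $\lambda\ge1/2$, let $G=F-V/2$. Claim 1 gives $U+V(\theta)/2\le W$ for all $\theta\ge0$, so Claim 2 yields

$$
G(\lambda\theta)\le2\lambda G(\theta)+W.
$$

By Claim 3, $G(\theta_0)=0$ at $\theta_0=W/\lambda$. Iterating $J=\lceil\log_2n\rceil$ times, we obtain

$$
C^*\le F(\lambda^J\theta_0)+n\lambda^J\theta_0\le W\Big(\sum_{j=0}^{J-1}(2\lambda)^j+1+\frac{(2\lambda)^J}{\lambda}\Big).
$$

This proves the upper bounds in (b) and (c). The one in (d) follows directly from Claim 3.

*Proof of Claim 1.* We may assume that $r$ is a resource outside $A$. Let $P$ and $Q$ be matchings using resources from $A$ and $A+r$, respectively. Exchange their edges along the maximal alternating path that starts at $r$, which may be empty. This produces matchings $P'$ for $A+r$ and $Q'$ for $A$, with the same edges in total and with

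$$
|P'|-|P|=|Q|-|Q'|\in\{0,1\}.
$$

Taking $P$ optimal at shift $\eta$ and $Q$ optimal at shift $\theta$ gives
$$
C_t^\eta(A+r)+C_t^\theta(A)\ge C_t^\eta(A)+C_t^\theta(A+r).
$$
Taking $P$ optimal at $\theta$ and $Q$ optimal at $\eta$ gives
$$
C_t^\theta(A+r)+C_t^\eta(A)\ge C_t^\theta(A)+C_t^\eta(A+r)-(\theta-\eta).
$$
These are the two required inequalities.

*Proof of Claim 2.* We use as a potential the value of the remaining resources when every remaining task occurs twice:

$$
D_t(A)=\max_{Y\subseteq A}\big(C_t^\theta(Y)+C_t^\theta(A\setminus Y)\big).
$$

Let $\Delta_t=D_t(R_t)-D_{t+1}(R_{t+1})$. Then $\sum_t\Delta_t=D_1(R)\le2F(\theta)$.

Fix $t$, and put $a=a_t$, $A=R_{t+1}$, and $\eta=\lambda\theta$. Drop the index $t+1$ from the gradients, and write $\mu^\theta(r\mid B)=C^\theta_{t+1}(B+r)-C^\theta_{t+1}(B)$.

For any $r\in A\cup\{\circ\}$, one part of an optimal partition for $D_{t+1}(A)$ is contained in $A-r$. Add $a$ to that part. Theorem 1(a) and $D_t\ge D_{t+1}$ give

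$$
\Delta_t\ge\mu^\theta(a\mid A-r)\ge v_a^\theta.\tag{3}
$$

We show next that

$$
C_t^\eta(R_t)-C_{t+1}^\eta(R_t)\le u_t+\lambda(\Delta_t-v_a^\theta).\tag{4}
$$

Let $r$ be the option that task $t$ receives in an optimal matching for $C_t^\eta(R_t)$. If $r=\circ$, the left side is zero, and (4) follows from (3). Otherwise, by (1) and Claim 1, the left side is

$$
\begin{aligned}
c_{rt}-\eta-\mu^\eta(r\mid R_t-r)&\le u_t+\lambda(v_r-\theta)-\mu^\eta(r\mid R_t-r)\\
&\le u_t+\lambda\big(v_r^\theta-\mu^\theta(r\mid R_t-r)\big).
\end{aligned}
$$

Here we also used $\lambda\le1$ and $\mu^\theta\ge0$. If $r=a$, the last parenthesis is zero. If $r\in A$, expanding its four terms shows that it equals $\mu^\theta(a\mid A-r)-v_a^\theta$. In both cases (3) gives (4).

Finally, add the identity $C^\eta_{t+1}(R_t)-C^\eta_{t+1}(R_{t+1})=v_a^\eta$ to (4) and sum over $t$. The left side telescopes to $F(\eta)$, and the claim follows.

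*Proof of Claim 3.* Let $M_t$ be the largest contribution between $R_t\cup\{\circ\}$ and tasks $t,\dots,n$, with $M_{n+1}=0$. Deleting one resource or task from the problem defining $C_{t+1}(R_{t+1})$ loses at most $M_{t+1}$. So (1) gives $c_{rt}\le u_t+M_{t+1}$ for $r\in R_{t+1}$.

For a task $h>t$, assigning $a_t$ to $h$ shows that $v_{a_t,t+1}\ge c_{a_th}-M_{t+1}$. Also $c_{a_tt}\le u_t+v_{a_t,t+1}$. Hence $M_t\le M_{t+1}+u_t+v_{a_t,t+1}$, and so $M_1\le U+V(0)\le W/\lambda$. □

The lower bounds come from a construction that runs backward in time. We describe it for general $\phi$.

A *ladder* consists of a problem, a $\phi$-self-consistent solution, and a list of disjoint resource–task pairs $(r_1,h_1),\dots,(r_N,h_N)$, called *rungs*. The rungs need not be assignments of the solution. Their weights $w_k=c_{r_kh_k}$ must be positive, and two conditions must hold.

(i) The largest contribution of $h_k$ is $w_k$, and $h_k$ has positive contributions only with resources among $r_1,\dots,r_k$.

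(ii) The tasks outside the rungs, when offered all the resources, have an optimal matching that avoids $r_1,\dots,r_N$.

If $K$ is the value of the matching in (ii), then $C^*=K+\sum_kw_k$.

**Lemma 1.** *In a ladder, let $p=\min\{w_1,\dots,w_k\}$ and $0<q\le\phi(p)$. Add a resource $a$ and a new first task $l$, with*
$$
c_{al}=0,\qquad c_{r_kl}=q,\qquad c_{ah_k}=w_k.
$$
*Extend the solution by giving $a$ to $l$, and replace rung $k$ by the two rungs $(r_k,l),(a,h_k)$, in that order. The result is a ladder in which $W$ is unchanged and $C^*$ is larger by $q$.*

*Proof.* Conditions (i) and (ii) are preserved, and the statements about $W$ and $C^*$ follow. Once $l$ has taken $a$, the old problem remains, so we need only check the choice made by $l$.

Adding $a$ to the old problem leaves the upper bound $K+\sum_iw_i$ valid. Thus $a$ has gradient zero and net contribution zero. Removing $r_k$ leaves one of $h_1,\dots,h_k$ without a positive contribution, by (i). Thus $r_k$ has gradient at least $p$ and net contribution at most zero. □

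We call this operation *splitting* rung $k$. Given $p_0>0$, define $p_j=\phi(p_{j-1})$ and suppose these numbers are positive. *Stage $j$* takes the longest initial segment of rungs whose weights are all at least $p_{j-1}$ and splits each of them, from last to first, with $q=p_j$. This order ensures that Lemma 1 applies each time.

We start from one of two ladders. A *single pair* has one resource assigned to one task with positive contribution, and this pair is its only rung.

A *chain* is specified by positive numbers $w_1,\dots,w_{m+1}$ such that

$$
w_{k+1}\ge\phi(w_k)\quad(k<m),\qquad w_{m+1}\ge\phi(w_m)+\phi(w_{m+1}).\tag{5}
$$

Its tasks arrive in the order $h_{m+2},\dots,h_1$. For $k\le m+1$, resource $r_k$ has contribution $w_k$ with $h_k$ and $\phi(w_k)$ with $h_{k+1}$. The solution gives $r_k$ to $h_{k+1}$ and nothing to $h_1$, so $W=\sum_k\phi(w_k)$.

When $h_{k+1}$ arrives, $r_k$ is its only permitted available resource, and the gradient of $r_k$ is at most $w_k$. Task $h_1$ finds no permitted resource. The solution is therefore $\phi$-self-consistent. The rungs are $(r_k,h_k)$ for $k\le m$, and (5) gives (i) and (ii) with $K=w_{m+1}$.

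*Proof of the lower bounds in Theorem 3.* Take $\phi(v)=\lambda v$ and $p_j=\lambda^j$.

(a) Start from the chain with every $w_k=1$ and perform stages $1,\dots,J$. Stage $j$ splits $2^{j-1}m$ rungs, so

$$
\frac{C^*}{W}\ge\frac{m\big(1+\sum_{j=1}^J2^{j-1}\lambda^j\big)}{(m+1)\lambda}.
$$

As $m,J\to\infty$, this tends to $1/\lambda+1/(1-2\lambda)$.

(b) The bound is trivial for $n<4$. For $J\ge1$, start from the chain with $m=J$, $w_k=2^{1-k}$ for $k\le J$, and $w_{J+1}=w_J$. It has $W=1$ and $C^*=2$. Perform stages $1,\dots,J$. Each stage after the first splits all the rungs produced by the preceding stage and one more original rung, so stage $j$ splits $2^j-1$ rungs. The final problem has $2^{J+1}$ tasks and
$$
C^*=2+\sum_{j=1}^J(1-2^{-j})>J+1.
$$
Take $J=\lfloor\log_2n\rfloor-1$.

(c) Start from a single pair of weight $1$ and perform $J=\lfloor\log_2n\rfloor$ stages. There are $2^J$ tasks, $W=1$, and $C^*\ge(2\lambda)^J/2$.

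(d) Start from the same pair and split the first rung $n-1$ times with $q=1$. Then $W=1$ and $C^*=n$. □

The constant in Theorem 3(a) is smallest at $\lambda=1-1/\sqrt2\approx0.293$, where it equals $3+2\sqrt2$. A nonlinear function of the gradient cannot improve on it.

**Corollary 1.** *Let $\phi$ be nondecreasing with $\phi(0)=0$. If $C^*\le\rho W$ for every $\phi$-self-consistent solution of every problem, then $\rho\ge3+2\sqrt2$.*

*Proof.* Let $p>0$. If $\phi(p)\ge p$, then repeatedly splitting a single pair of weight $p$ with $q=p$ gives unbounded ratios. If $\phi(p)=0$, take one resource and two tasks with contributions $0$ and $p$. Serving the first task is then $\phi$-self-consistent and has value zero. Hence $0<\phi(p)<p$ for all $p>0$.

Put $p_0=1-\phi(1)$ and $p_{k+1}=\phi(p_k)$. For each $k$, the chain with $w_1=\dots=w_m=p_k$ and $w_{m+1}=1$ satisfies (5). Perform stages with the levels $p_{k+1},p_{k+2},\dots$. Letting $m$ and then the number of stages grow gives

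$$
p_k+T_{k+1}\le\rho\,p_{k+1},\qquad\text{where }T_k=\sum_{j\ge0}2^jp_{k+j}.
$$

Thus every $T_k$ is finite and positive. Substituting $p_k=T_k-2T_{k+1}$ and writing $\tau_k=T_{k+1}/T_k$, we obtain

$$
1/\tau_k+2\rho\,\tau_{k+1}\le\rho+1.
$$

Sum over $k=0,\dots,L$ and use $1/\tau_k+2\rho\tau_k\ge2\sqrt{2\rho}$ for $1\le k\le L$. This gives $2L\sqrt{2\rho}\le(L+1)(\rho+1)$ for all $L$, so $\rho+1\ge2\sqrt{2\rho}$. Since $\rho\ge1$, we conclude that $\sqrt\rho\ge1+\sqrt2$. □

The second discount function of [3] adds the gradient of the arriving task, which in our notation is $\gamma_t=C_t(R_{t+1})-C_{t+1}(R_{t+1})$.

**Corollary 2.** *For $0<\lambda<1$, the discounts $\lambda v_{r,t+1}$ and $\lambda(v_{r,t+1}+\gamma_t)$ have the same self-consistent solutions. Hence Theorem 3(a)–(c) holds for both.*

*Proof.* We have $\gamma_t=\max_{r\in R_{t+1}\cup\{\circ\}}(c_{rt}-v_{r,t+1})$. If $\gamma_t>0$, some resource in $R_t$ therefore has net contribution at least $\gamma_t>\lambda\gamma_t$. Subtracting $\lambda\gamma_t$ from the net contribution of every resource leaves the best options unchanged. □

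One might hope that the bad solutions cannot be reached from a natural start. The next result rules this out.

**Theorem 4.** *Fix $0<\lambda\le1$. Consider only problems with a unique optimum, and only self-consistent solutions that are reached in one pass from the undiscounted greedy solution without any tie for the best option. Then the supremum in Theorem 3(a) is unchanged, and the lower bounds in (b)–(d) hold up to factors depending only on $\lambda$.*

*Proof.* Take one of the ladders used for Theorem 3, with $n$ tasks and $J$ stages. In case (d), regard all the splits as a single stage. Along the ladder's solution, a task created in stage $j$ has two permitted available resources. One is its own new resource, with contribution $0$. The other existed before stage $j$ and has contribution $\lambda^j$.

We enlarge the problem in three ways.

- Immediately after the arrival of the tasks of stage $j$, insert a *guard* task. It has contribution $\lambda^{j-1}$ with a new resource $y_j$ and with each ladder resource that existed before stage $j$. Let $O=\{o_1,\dots,o_N\}$ consist of all the original resources and the $y_j$.
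- For each task on a rung, add a *spare* resource whose contribution with that task is the weight of the rung. Pad the spares with dummy resources to form a list $z_1,\dots,z_N$.
- Add resources $e_1,\dots,e_N$, and let *opening* tasks $b_1,\dots,b_N,b'_1,\dots,b'_N$ arrive first, in that order. For a small $\varepsilon>0$, set
$$
c_{e_ib_i}=2\varepsilon,\quad c_{z_ib_i}=\varepsilon,\quad c_{e_ib'_i}=3\varepsilon/\lambda,\quad c_{o_ib'_i}=\varepsilon/N.
$$

The undiscounted greedy solution $\mathbf x^0$ gives $e_i$ to $b_i$, $o_i$ to $b'_i$, and each rung task its spare. It assigns nothing else and meets no ties.

Let $\mathbf x^1$ give $z_i$ to $b_i$, $e_i$ to $b'_i$, and $y_j$ to its guard, and let it follow the ladder's solution otherwise. We check that each choice of $\mathbf x^1$ is a best available option, whether the reference is $\mathbf x^0$ or $\mathbf x^1$.

*Task $b_i$.* Reassigning $b'_i$ to $e_i$ shows that the gradient of $e_i$ is at least $3\varepsilon/\lambda-\varepsilon/N\ge2\varepsilon/\lambda$. So $e_i$ has net contribution at most zero.

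Under both references, all of $O$ remains after $b_i$. By (i) and (ii), the non-opening tasks attain their best possible total using $O$ alone. If the pairs $(o_k,b'_k)$ were forbidden, the remaining opening tasks could use neither $O$ nor $z_i$, and so the gradient of $z_i$ would be zero. These pairs have total contribution $\varepsilon$, so the actual gradient is at most $\varepsilon$. Hence $z_i$ has nonnegative net contribution.

*Task $b'_i$ or a guard.* The chosen resource gives the task its largest contribution and has gradient zero.

*A task of the initial pair or chain.* It has at most one permitted available resource. No later permitted task has been added for that resource, so the original argument applies.

*A task of stage $j$.* Under reference $\mathbf x^1$, the spares are gone and every later guard has its own resource. The relevant gradients are therefore those of the ladder.

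Under reference $\mathbf x^0$, only dummies and the spares of later rung tasks remain. The task's own new resource is permitted with just one later task, whose spare is equally good. It thus has gradient and net contribution zero. The other resource could serve the guard of stage $j$, so it has gradient at least $\lambda^{j-1}$ and net contribution at most zero.

To remove ties, add $\delta4^{-t}$ to the contribution of the assignment that $\mathbf x^1$ makes at time $t$. (The only task it can leave unassigned has no permitted available resource.) Each gradient at time $t+1$ changes by at most $\delta4^{-t}/3$, so every choice of $\mathbf x^1$ becomes strictly best under both references. For small $\delta>0$, $\mathbf x^0$ is unaffected. A further small generic perturbation makes the optimum unique.

The enlarged problem has at most $6n$ tasks. Up to arbitrarily small errors, its optimum is at least that of the ladder, and $W$ has grown by $\sum_{j=1}^J\lambda^{j-1}$. This sum is at most $1/(1-\lambda)$ if $\lambda<1$, and it equals $1$ in case (d). It is negligible as $m\to\infty$ in (a), and it costs a constant factor in (b)–(d). □

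Finally, we allow several tasks per period. Let period $t$ earn $c_t(X)$ from a set $X$ of resources, where $c_t$ is monotone, $c_t(\emptyset)=0$, and $c_t$ has the *gross substitutes* property. This means that if $Y$ is *demanded* at prices $p$ (it maximizes $c_t(Y)-p(Y)$) and some prices rise, then some set demanded at the new prices contains every member of $Y$ whose price is unchanged. The optimal assignment value of a batch of tasks is such a function [12].

A solution is now a sequence of disjoint sets $B_t$. Put $C_t(A)=\max_{X\subseteq A}\big(c_t(X)+C_{t+1}(A\setminus X)\big)$, and define the gradients as before. The solution is self-consistent if each $B_t$ maximizes $c_t(X)-\lambda\sum_{r\in X}v_{r,t+1}$ over $X\subseteq R_t$. We call this maximum $u_t$.

**Theorem 5.** *For such gross substitutes contributions and $0<\lambda<1/2$, every self-consistent solution satisfies $C^*\le\big(\frac1\lambda+\frac1{1-2\lambda}\big)W$.*

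*Proof.* Define $D_t$ and $\Delta_t$ as in Claim 2, with $\theta=0$. Fix $t$ and write $C=C_{t+1}$, $D=D_{t+1}$, $A=R_{t+1}$, and $v_r=v_{r,t+1}$. An optimal solution for $C_t(R_t)$ gives period $t$ a set $X\cup(B_t\setminus B)$, where $X\subseteq A$ and $B\subseteq B_t$. Let $E=A\cup B$, and for prices $p$ on $E$ put
$$
H(p)=\max_{Y\subseteq E}\big(C(Y)-p(Y)\big).
$$

We use three known facts. The function $C$ has the gross substitutes property and is submodular [12]. The function $H$ is submodular in the prices [13]. Two buyers with valuation $C$ have a Walrasian equilibrium [14], so $D(E)=\pi(E)+2H(\pi)$ for some prices $\pi\ge0$.

Let $p$ equal $v$ on $A$ and exceed $C(E)$ on each member of $B$. By submodularity of $C$, the set $A$ is demanded at $p$, so $C(A)=p(A)+H(p)$. Let $\overline p$ and $\underline p$ be the coordinatewise maximum and minimum of $p$ and $\pi$. Some set demanded at $\overline p$ contains every $r\in A$ with $p_r\ge\pi_r$. Evaluating that set at $\pi$ gives the first inequality below, and the definition of $H$ gives the other two:

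$$
\begin{aligned}
v(X)&\le\underline p(X)+H(\pi)-H(\overline p),\\
D(A)&\le\overline p(A)+2H(\overline p),\\
C(E\setminus X)&\le\underline p(E\setminus X)+H(\underline p).
\end{aligned}
$$

Add them, and use $H(\overline p)+H(\underline p)\le H(p)+H(\pi)$ and $\overline p(A)+\underline p(E)\le p(A)+\pi(E)$. With $g=C(E\setminus X)-C(A)$, the result is
$$
v(X)+g\le D(E)-D(A)\le\Delta_t.
$$
Also $g\le v(B)$, by monotonicity and submodularity. Therefore

$$
\begin{aligned}
C_t(R_t)-C_{t+1}(R_{t+1})&\le u_t+\lambda v(X)+\lambda v(B_t\setminus B)+g\\
&\le u_t+\lambda\Delta_t+\lambda v(B_t\setminus B)+(1-\lambda)v(B)\\
&\le u_t+\lambda\Delta_t+(1-\lambda)v(B_t).
\end{aligned}
$$

Sum over $t$ and use $\sum_t\Delta_t\le2C^*$. Since $c_t(B_t)=u_t+\lambda v(B_t)$ and $u_t\ge0$, the conclusion follows as in (2). □

## 4. Final comments

The threshold $1/2$ has the same source in both halves of Theorem 3. A mistaken assignment can look free when the resource it uses has a substitute. Going backward in time, a stage of such mistakes doubles the number of valuable resources and multiplies the price level by $\lambda$. The losses therefore form a geometric series with ratio $2\lambda$. The potential in Claim 2 shows that no other pattern of mistakes grows faster.

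The loss also depends on where the gradients are evaluated. If $\lambda=1$ and the marginal values of $C_{t+1}$ are taken at $R_t$ instead of $R_{t+1}$, then self-consistency for single arrivals is Bellman's condition and implies optimality. This remedy fails for batches. Suppose two interchangeable resources face a batch of two cheap tasks and then one valuable task. Both marginal values at $R_1$ are zero, so the first batch takes both resources, whatever $\lambda$ is. By Theorem 5, the gradients of [3] avoid such unbounded losses at self-consistent solutions once they are scaled by $\lambda<1/2$.

Exact self-consistency is not needed for the upper bound in Theorem 3(a). For an arbitrary solution, let $u_t$ be the best available net contribution under its own gradients, and suppose its choice falls short of $u_t$ by $\varepsilon_t$. The proof of Claim 2 is unchanged, and it gives $C^*\le\big(\frac1\lambda+\frac1{1-2\lambda}\big)\big(W+\sum_t\varepsilon_t\big)$.

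We leave the following questions open.

- Theorem 2 concerns single arrivals. Is there a rule for averaging successive gradients that reaches a self-consistent solution for batches in polynomially many passes?
- Our results concern one problem solved repeatedly. Which guarantees survive when each day's tasks are drawn independently from a common distribution and the gradients are averaged over days?
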